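# Extra Parties can Reduce the Communication for Independence Testing

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of $m$ parties observes one coordinate of an unlimited stream of Gaussian vectors. By writing bits on a blackboard, they must decide whether the coordinates have a given correlation matrix or are independent. Do the additional parties make this cheaper, and how many of them need to speak at length? We answer both questions, for arbitrary interactive protocols, whenever no partial correlation has the opposite sign to the corresponding correlation. Missing the dependence with small probability $\delta$ then costs $\frac{1-\rho_*^2}{\rho_*^2}\log\frac1\delta$ bits to leading order, where $\rho_*$ is the largest multiple correlation coefficient. One party speaks, and the others vote with one bit each. Without the sign condition, this formula can fail by a factor of order $\sqrt m$. For attractive sources, we also find the exact error exponent at every tuple of communication rates. The converses rest on a measure change bound for rectangles, proved by optimal transport.**

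## I. Introduction

Parties $\mathcal P_1,\dots,\mathcal P_m$ observe independent samples of a Gaussian vector with standard normal coordinates, with $\mathcal P_j$ seeing only the $j$th coordinate. They must decide whether the correlation matrix is a given $\Sigma$ or the identity. Samples are free, and only the communicated bits are counted.

Sahasranand and Tyagi [1] studied this problem for two parties with correlation $\rho$ and one-way communication. They showed that it takes about $\frac{1-\rho^2}{\rho^2}\log\frac1\delta$ bits to miss the dependence with small probability $\delta$, and about $\frac1{\rho^2}\log\frac1\varepsilon$ bits to report it falsely with small probability $\varepsilon$. In their scheme, the expensive step is for one party to point to a direction in which its data is unusual. A pointer written on a blackboard can be checked by everyone. Do extra parties, like extra samples, reduce the communication? And is a single pointer the best use of the board?

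The sharp results on this cost that we know of concern two parties. Hadar, Liu, Polyanskiy and Shayevitz [2] showed that interaction does not improve the constant $1/\rho^2$ when $\delta$ is small. Vector observations are treated in [3], and one-way tests between two correlations in [4], [5]. At positive rates, Wu and Watanabe [6] recently proved that Han's exponent [7] is optimal for $\delta$ when there is one encoder and one detector. Networks with several encoders or decision centers appear in [8], [9], and the closing section of [1] notes that its methods do not reach such topologies. Two-party converses cannot simply be applied to two groups of parties, since a group holding two dependent coordinates can decide on its own.

We determine the communication needed for small $\delta$, with any number of parties and rounds, for every source whose correlations and partial correlations agree in sign. For example, suppose that all pairs have correlation $\rho>0$. Then, for fixed $\varepsilon$, the minimum total communication is

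$$C(\delta,\varepsilon)=\left(\frac{1-\rho}{\rho}+\frac{1-\rho}{(m-1)\rho^2}\right)\log\frac1\delta+O\left(\sqrt{\log\frac1\delta}\right).\tag{1}$$

For weak correlations, extra parties thus bring the constant down from order $1/\rho^2$ to order $1/\rho$, and no further.

The sign condition matters. We exhibit a source with positive correlations for which several speakers beat the single pointer by a factor of order $\sqrt m$. For attractive sources, we also give the complete tradeoff between rates and error exponent. For small $\varepsilon$ our results are partial. In the example above, once $(m-1)\rho\ge1$, the constant is $1/((m-1)\rho^2)$ up to a factor $1-\delta$.

As in [1], the converse compares the probabilities of a rectangle under the two hypotheses. The multivariate reverse hypercontractive inequality [10] is too weak for this purpose. Its loss is of first order in the correlations, whereas the answer is of second order. We isolate the first-order part as a sum of inner products between the barycenters of the sides of the rectangle. This sum averages to zero over the rectangles of any protocol.

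Section II states the problem and the results. Section III gives the schemes, Section IV proves the lower bounds, and Section V lists what remains open.

*Notation.* We write $\log$ for the logarithm to base 2 and $\ln$ for the natural logarithm. Divergences and informations are in nats. The standard Gaussian measure on $\mathbb R^n$ is $\gamma$. A correlation matrix is a positive definite matrix with unit diagonal. Constants in $O(\cdot)$ may depend on $\Sigma$ and on whichever error probability is held fixed.

## II. Minimum blackboard communication for independence testing

Fix an $m\times m$ correlation matrix $\Sigma\ne I$. Party $\mathcal P_j$ observes $X_j=(X_{j,1},\dots,X_{j,n})$. The $n$ vectors $(X_{1,t},\dots,X_{m,t})$ are i.i.d., with law $N(0,\Sigma)$ under $\mathcal H_0$ and $N(0,I)$ under $\mathcal H_1$. Denote the two laws of the entire data by $\mathrm P$ and $\mathrm Q$, respectively.

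The parties share a random variable $U$, independent of the data. At each step, $U$ and the contents of the board determine either the next writer or a final decision. The writer appends one bit, computed from $U$, the board and its own observation. An *$(l,\delta,\varepsilon)$-test* is a protocol that always writes at most $l$ bits in total and satisfies

$$\mathrm P(\text{declare }\mathcal H_1)\le\delta,\qquad \mathrm Q(\text{declare }\mathcal H_0)\le\varepsilon.$$

**Definition 1.** For $\delta,\varepsilon\in(0,1)$, let $C(\delta,\varepsilon)$ be the least $l$ for which an $(l,\delta,\varepsilon)$-test exists for some $n$.

**Definition 2.** Fix $\varepsilon\in(0,1)$ and rates $R\in[0,\infty)^m$. Consider sequences of tests, one for each large $n$, in which $\mathcal P_j$ writes at most $nR_j+o(n)$ bits and the error under $\mathcal H_1$ is at most $\varepsilon$. Let $E(R)$ be the supremum of those $E$ for which such a sequence has error at most $e^{-nE+o(n)}$ under $\mathcal H_0$.

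Put $J=\Sigma^{-1}$ and $w_{ij}=-J_{ij}\Sigma_{ij}$ for $i\neq j$. Define

$$\kappa_j=J_{jj}-1=\sum_{i\ne j}w_{ij},\qquad \bar\kappa_j=\sum_{i\ne j}\max\{w_{ij},0\},\qquad \beta_j=\sum_{i\ne j}\Sigma_{ij}^2.$$

The two expressions for $\kappa_j$ agree because $(J\Sigma)_{jj}=1$. Let $\kappa,\bar\kappa,\beta$ be the maxima of these quantities over $j$.

The variance of the $j$th coordinate given the others is $1/J_{jj}$. Hence $\kappa=\rho_*^2/(1-\rho_*^2)$, where $\rho_*$ is the largest multiple correlation coefficient of one coordinate on the rest.

Call $\Sigma$ *sign-consistent* if all $w_{ij}\ge0$, in which case $\bar\kappa=\kappa$. The partial correlation of coordinates $i$ and $j$ has the sign of $-J_{ij}$. So the condition says that conditioning on the remaining coordinates never reverses the sign of a correlation.

### A. Upper bounds

**Theorem 1** (One speaker)**.** *For fixed $\varepsilon$ and $\delta\to0$,*
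$$C(\delta,\varepsilon)\le\frac1\kappa\log\frac1\delta+O\left(\sqrt{\log\frac1\delta}\right).$$
*For fixed $\delta$ and $\varepsilon\to0$,*
$$C(\delta,\varepsilon)\le\frac1\beta\log\frac1\varepsilon+O\left(\sqrt{\log\frac1\varepsilon}\right).$$
*In both tests, all parties but one write at most one bit.*

For positive rates, set $s_j=2^{-R_j}$. Let $\Sigma_R$ be the correlation matrix satisfying

$$(\Sigma_R^{-1})_{ij}=s_is_jJ_{ij}\qquad(i\ne j).\tag{2}$$

This matrix exists and is unique. Indeed, (2) is the stationarity condition for the strictly concave function
$$\Gamma\mapsto\tfrac12\ln\det\Gamma-\sum_{i<j}s_is_jJ_{ij}\Gamma_{ij},$$
which tends to $-\infty$ at the boundary of the bounded convex set of correlation matrices. Write
$$L(\Gamma)=D\big(N(0,I)\,\|\,N(0,\Gamma)\big)=\tfrac12\left(\ln\det\Gamma+\operatorname{tr}\Gamma^{-1}-m\right).$$

**Theorem 2** (Several speakers)**.** *For all $\Sigma$ and $R$, we have $E(R)\ge L(\Sigma)-L(\Sigma_R)$.*

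### B. Lower bounds

Our main tool is a measure change bound that does not depend on $n$.

**Theorem 3** (Rectangles)**.** *Let $A_1,\dots,A_m\subset\mathbb R^n$ have positive measure, and let $a_j$ be the mean of $\gamma(\cdot\mid A_j)$. Then*
$$\mathrm P(A_1\times\dots\times A_m)\ \ge\ \exp\Big(-\sum_{i<j}J_{ij}\langle a_i,a_j\rangle\Big)\prod_{j}\gamma(A_j)^{1+\bar\kappa_j}.$$

For two symmetric sets, this is a case of the improved reverse hypercontractivity of Nakamura and Tsuji [11], a relative of Fathi's symmetrized Talagrand inequality [12]. Inequalities of this type for several even functions are treated by a different method in [13].

**Theorem 4** (Lower bound for small $\delta$)**.** *For every $\Sigma$, fixed $\varepsilon$ and $\delta\to0$,*
$$C(\delta,\varepsilon)\ge\frac1{\bar\kappa}\log\frac1\delta-O\left(\sqrt{\log\frac1\delta}\right).$$
*Moreover, if $\Sigma_R$ is sign-consistent, then $E(R)\le L(\Sigma)-L(\Sigma_R)$.*

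**Theorem 5** (Lower bounds for small $\varepsilon$)**.**

1) *If the operator norm $\eta=\|\Sigma-I\|$ is below $1/2$, then for fixed $\delta$ and $\varepsilon\to0$,*
$$C(\delta,\varepsilon)\ge\frac{(1-\eta)(1-2\eta)}{\beta}\log\frac1\varepsilon-O\left(\sqrt{\log\frac1\varepsilon}\right).$$

2) *If all correlations equal $\rho$ and $(m-1)\rho\ge1$, so that $\beta=(m-1)\rho^2$, then*
$$C(\delta,\varepsilon)\ge\frac1\beta\left((1-\delta)\log\frac1\varepsilon-1\right).$$

### C. Special cases: Sign-consistent and attractive sources

Theorems 1 and 4 give our main result.

**Corollary 6.** *If $\Sigma$ is sign-consistent, then for every fixed $\varepsilon\in(0,1)$ and $\delta\to0$,*
$$C(\delta,\varepsilon)=\frac{1-\rho_*^2}{\rho_*^2}\log\frac1\delta+O\left(\sqrt{\log\frac1\delta}\right).$$

If all correlations equal $\rho$, of either sign, then
$$w_{ij}=\frac{\rho^2}{(1-\rho)(1+(m-1)\rho)}\ge0.$$
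This gives (1).

Call $\Sigma$ *attractive* if $J_{ij}\le0$ for all $i\ne j$, possibly after changing the signs of some coordinates. This class contains the normalized Gaussian free fields on arbitrary graphs and all Gaussian tree models. A positive definite matrix with nonpositive off-diagonal entries has an entrywise nonnegative inverse. By (2), every $\Sigma_R$ is then sign-consistent, including $\Sigma_0=\Sigma$. Theorems 2 and 4 therefore match.

**Corollary 7.** *If $\Sigma$ is attractive, then for all rates $R$ and all $\varepsilon\in(0,1)$,*
$$E(R)=L(\Sigma)-L(\Sigma_R).$$

Here $L(\Sigma)$ is the exponent of a tester who sees all the data. The rate constraints cost exactly the centralized exponent of a source whose interactions have been damped by the factors $2^{-R_i-R_j}$.

Finally, the hypothesis of Corollary 6 cannot be dropped.

**Proposition 8.** *For every integer $d\ge14$, there is a source with $m=d+d^2$ parties, positive correlations and $\kappa\le11$, such that for fixed $\varepsilon$ and $\delta\to0$,*
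$$\frac{1}{20d}-o(1)\le\frac{C(\delta,\varepsilon)}{\log(1/\delta)}\le\frac{14}{d}+o(1).$$

## III. The schemes achieving our upper bounds

### A. Proof of Theorem 1

We add votes to the scheme of [1], using the Gaussian form in which the pointer is the index of a large sample [14]. Fix a speaker $i$, a constant $b>0$ and a large $r$. Let $p$ be the standard normal probability of $[r,r+1]$, and take $n=\lceil b/p\rceil$. The centers $z_j$ are chosen below.

1) $\mathcal P_i$ writes the least $t$ with $X_{i,t}\in[r,r+1]$, or reports that there is none.
2) If $t$ exists, each other $\mathcal P_j$ writes whether $|X_{j,t}-z_j|\le b$.

Say that the run *passes* if $t$ exists and all votes are positive. The index fails to exist with probability at most $e^{-b}$. Also $\ln n=r^2/2+O(\ln r)$, so the length is $l=r^2/(2\ln2)+O(\ln r)$.

*Small $\delta$.* Choose $i$ with $\kappa_i=\kappa$, take $z_j=0$, and declare $\mathcal H_1$ exactly when the run passes. Under $\mathcal H_1$, the error is at most $\varepsilon$ if $b$ is large enough.

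Under $\mathcal H_0$, fix $t$ and condition on values of $(X_{j,t})_{j\ne i}$ in $[-b,b]$. Then $X_{i,t}$ is Gaussian with mean $O(1)$ and variance $1/J_{ii}$. A union bound over $t$ bounds the error by
$$n\,e^{-J_{ii}r^2/2+O(r)}=e^{-\kappa r^2/2+O(r)}.$$

*Small $\varepsilon$.* Choose $i$ with $\beta_i=\beta$, take $z_j=\Sigma_{ij}r$, and declare $\mathcal H_0$ exactly when the run passes. Under $\mathcal H_0$, the residual $X_j-\Sigma_{ij}X_i$ is independent of $X_i$, and its entries have variance at most 1. So the error is at most $\delta$ if $b$ is large enough.

Under $\mathcal H_1$, the votes are independent. They are all positive with probability at most $e^{-\beta r^2/2+O(r)}$.

Solving for $r$ in each case proves the theorem. ∎

### B. Proof of Theorem 2

This is a multiparty version of Han's scheme [7], in which every party checks its data against all the codewords. Fix a small $\zeta>0$ and put $c_j=\sqrt{1-s_j^2}$. Write $x\approx y$ for $|x-y|\le n\zeta$.

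1) Using $U$, draw for each $j$ a list of $\lceil2^{n(R_j+\zeta)}\rceil$ independent uniform points on the sphere of radius $\sqrt n$.
2) $\mathcal P_j$ writes the index of the first point $u_j$ in its list with $\langle X_j,u_j\rangle\approx nc_j$, or reports failure.
3) Each $\mathcal P_i$ writes one bit saying whether $|X_i|^2\approx n$ and, for all $j\ne i$, $\langle X_i,u_j\rangle\approx0$ and $\langle u_i,u_j\rangle\approx0$.

Declare $\mathcal H_1$ exactly when there is no failure and all checks hold.

The cosine of the angle between a uniform point and a fixed vector has density proportional to $(1-c^2)^{(n-3)/2}$. It therefore lies within $\zeta/2$ of $c_j$ with probability at least $s_j^ne^{-o(n)}$, and step 2 succeeds with probability tending to 1. Under $\mathcal H_1$, the pairs $(X_j,u_j)$ are independent and each has a rotation invariant law. Hence the checks also hold with probability tending to 1.

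For the error under $\mathcal H_0$, let
$$K=\operatorname{diag}(s)\,\Sigma_R\operatorname{diag}(s).$$
By (2), $K^{-1}$ and $J$ agree off the diagonal. Fix a tuple $u$ of codewords and put $Y_j=X_j-c_ju_j$. Let $\mathrm P_u$ be the law of the data under which the samples of $(Y_1,\dots,Y_m)$ are i.i.d. $N(0,K)$.

On the event that $u$ is selected and $\mathcal H_1$ is declared,
$$|Y_j|^2=ns_j^2+O(n\zeta),\qquad\langle Y_i,Y_j\rangle=\langle X_i,X_j\rangle+O(n\zeta)\quad(i\ne j).$$
The off-diagonal terms of the two log-densities thus cancel up to $O(n\zeta)$. On this event,
$$\begin{aligned}\frac1n\ln\frac{d\mathrm P}{d\mathrm P_u}&=\frac12\left(\operatorname{tr}\Sigma_R^{-1}-\operatorname{tr}J+\ln\frac{\det K}{\det\Sigma}\right)+O(\zeta)\\&=L(\Sigma_R)-L(\Sigma)+\sum_j\ln s_j+O(\zeta).\end{aligned}$$
There are at most $e^{O(n\zeta)}\prod_js_j^{-n}$ tuples. Summing over them bounds the error by $\exp(-n[L(\Sigma)-L(\Sigma_R)-O(\zeta)])$. Let $\zeta\to0$ sufficiently slowly. ∎

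### C. Proof of Proposition 8

Let $\xi_1,\dots,\xi_d$ be standard normal with pairwise correlation $3/4$, and let $\bar\xi$ be their average. For each of the remaining $d^2$ indices, set $\xi_j=\bar\xi+N_j$. The $N_j$ are independent centered Gaussians of variance $\nu=\frac14(1-\frac1d)\in[\frac18,\frac14)$. All coordinates have unit variance, and all correlations are positive.

From the joint density, $J_{jj}=1/\nu\le8$ for $j>d$, and $J_{ii}\le4+1/\nu\le12$ for $i\le d$. Thus $\kappa\le11$. The off-diagonal entries of $J$ have absolute value at most 12 within the first group and at most $8/d$ between the groups, and they vanish within the second group. So $\bar\kappa\le20d$, and Theorem 4 gives the lower bound.

For the upper bound, apply Theorem 2 with rate 2 for the first $d$ parties and rate 0 for the others. Since $J-K^{-1}$ is diagonal,
$$\operatorname{tr}(JK)=m+\sum_jJ_{jj}s_j^2-\operatorname{tr}\Sigma_R^{-1}.$$
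Using $s_j\le1$, we get
$$D\big(N(0,K)\,\|\,N(0,\Sigma)\big)\le L(\Sigma)-L(\Sigma_R)+d\ln4.$$

Under $N(0,K)$, the standard deviation of $\bar\xi$ is at most $1/4$. Each difference $\xi_j-\bar\xi$ with $j>d$ then has variance at least $9/16$. Under $N(0,\Sigma)$, these $d^2$ differences are independent with variance below $1/4$. By data processing and superadditivity, the divergence above is at least
$$\frac{d^2}2\left(\frac94-1-\ln\frac94\right)>0.21\,d^2.$$
Hence $E(R)/(d\ln4)\ge d/7-1\ge d/14$. The test writes $2d+o(1)$ bits per sample, and the upper bound follows. ∎

## IV. Proofs of the lower bounds

### A. A coupling and the proof of Theorem 3

For a rectangle $A=A_1\times\dots\times A_m$ of positive measure, let $\mu_j=\gamma(\cdot\mid A_j)$, with mean $a_j$. Put
$$k_j=\ln\frac1{\gamma(A_j)},\qquad q_j=\int|x|^2d\mu_j-n,\qquad h_j=\frac{q_j}2-k_j.$$

We bound $\mathrm P(A)$ from below by constructing a law on $A$ that is close to $\mathrm P$. The use of one Brenier map for each factor goes back to Barthe [15]; see also [16] for transport proofs of Gaussian inequalities.

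**Lemma 9.** *For every correlation matrix $\Gamma$, there is a coupling $\pi$ of $\mu_1,\dots,\mu_m$ with*
$$D(\pi\,\|\,\mu_1\times\dots\times\mu_m)\le-\frac n2\ln\det\Gamma.$$
*For $i\ne j$, it satisfies $\mathbb E_\pi\langle X_i,X_j\rangle=\langle a_i,a_j\rangle+\Gamma_{ij}\theta_{ij}$, where*
$$n\,e^{(h_i+h_j)/n}\le\theta_{ij}\le n+\frac{q_i+q_j}2.\tag{3}$$

*Proof.* We use the following standard facts [17], [18]. There is a convex $\varphi_j:\mathbb R^n\to\mathbb R$ whose gradient $T_j$ maps $\gamma$ to $\mu_j$. Its distributional Hessian is a positive semidefinite matrix-valued measure. The density $H_j$ of the absolutely continuous part of this measure satisfies the change of variables formula almost everywhere. For $\mu_j$, that formula reads
$$\ln\det H_j(z)=\tfrac12\left(|T_j(z)|^2-|z|^2\right)-k_j.$$
In particular, $\int\ln\det H_j\,d\gamma=h_j$.

Let $(Z_1,\dots,Z_m)$ consist of $n$ i.i.d. samples from $N(0,\Gamma)$, and let $\pi$ be the law of $(T_1(Z_1),\dots,T_m(Z_m))$. The same maps send $\mathrm Q$ to $\mu_1\times\dots\times\mu_m$. Data processing gives the divergence bound.

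Fix $i\ne j$. For $|r|<1$, let $Z,Z'$ be standard Gaussian vectors with correlation $r$ in each coordinate, and set
$$F(r)=\mathbb E\langle T_i(Z),T_j(Z')\rangle=\sum_{p\ge0}f_pr^p.$$
Here $f_p$ is the inner product of the degree-$p$ Hermite components of $T_i$ and $T_j$, so $f_0=\langle a_i,a_j\rangle$. The claimed identity holds with
$$\theta_{ij}=\sum_{p\ge1}f_p\Gamma_{ij}^{p-1}=\int_0^1F'(v\Gamma_{ij})\,dv.$$
By Cauchy–Schwarz, $\sum_p|f_p|\le\sqrt{(n+q_i)(n+q_j)}$. This proves the upper bound in (3).

For the lower bound, fix $\tau\in(0,1)$ and smooth the maps by setting
$$T_j^\tau(z)=\mathbb E\,T_j\big(\tau z+\sqrt{1-\tau^2}\,W\big),\qquad W\sim\gamma.$$
The Jacobian $M_j$ of $T_j^\tau$ is $\tau$ times a Gaussian average of the distributional Hessian of $\varphi_j$. So $M_j$ is symmetric, and discarding the singular part gives
$$M_j(z)\succeq\tau\,\mathbb E\,H_j\big(\tau z+\sqrt{1-\tau^2}\,W\big).$$
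By monotonicity and concavity of $\ln\det$,
$$\int\ln\det M_j\,d\gamma\ge n\ln\tau+h_j.$$

Smoothing multiplies the degree-$p$ Hermite component by $\tau^p$. Thus $\mathbb E\langle T_i^\tau(Z),T_j^\tau(Z')\rangle=F(\tau^2r)$. Differentiating the Hermite series in $r$ gives the usual Gaussian interpolation formula
$$\tau^2F'(\tau^2r)=\mathbb E\operatorname{tr}\big(M_i(Z)M_j(Z')\big).$$
For positive definite $M,M'$, the arithmetic-geometric mean inequality gives $\operatorname{tr}(MM')\ge n(\det M\det M')^{1/n}$. By Jensen's inequality, the right side above is therefore at least $\tau^2ne^{(h_i+h_j)/n}$. Since $\tau$ and $r$ are arbitrary, $F'\ge ne^{(h_i+h_j)/n}$ on $(-1,1)$. ∎

*Proof of Theorem 3.* The law $\pi$ is concentrated on $A$, so $-\ln\mathrm P(A)\le D(\pi\|\mathrm P)$. Also $\mu_1\times\dots\times\mu_m=\mathrm Q(\cdot\mid A)$. Consequently,
$$\ln\frac{\mathrm Q(A)}{\mathrm P(A)}\le D(\pi\,\|\,\mu_1\times\dots\times\mu_m)+\mathbb E_\pi\ln\frac{d\mathrm Q}{d\mathrm P}.$$
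The log-likelihood ratio is
$$\ln\frac{d\mathrm Q}{d\mathrm P}=\frac n2\ln\det\Sigma+\frac12\sum_j\kappa_j|X_j|^2+\sum_{i<j}J_{ij}\langle X_i,X_j\rangle.$$
Write $S=\sum_{i<j}J_{ij}\langle a_i,a_j\rangle$. Lemma 9 yields
$$\ln\frac{\mathrm Q(A)}{\mathrm P(A)}\le S+\frac n2\ln\frac{\det\Sigma}{\det\Gamma}+\frac12\sum_j\kappa_j(n+q_j)+\sum_{i<j}J_{ij}\Gamma_{ij}\theta_{ij}.\tag{4}$$

Take $\Gamma=\Sigma$ and use $\kappa_j=\sum_{i\ne j}w_{ij}$. The right side becomes
$$S+\sum_{i<j}w_{ij}\left(n+\frac{q_i+q_j}2-\theta_{ij}\right).$$
By (3) and $e^x\ge1+x$, each bracket lies in $[0,k_i+k_j]$. Hence
$$\ln\frac{\mathrm Q(A)}{\mathrm P(A)}\le S+\sum_j\bar\kappa_jk_j,\tag{5}$$
which is the theorem. ∎

### B. Proof of Theorem 4

For fixed $U$, the inputs that produce a given transcript $\Pi$ form a rectangle $A$. We discard rectangles of measure zero, which are null under both hypotheses. The quantities $k_j,q_j,a_j,S$ are now functions of the transcript.

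**Lemma 10.** *Fix $U$. Suppose that at most $l$ bits are written, at most $l_j$ of them by $\mathcal P_j$. Then, under $\mathrm Q$ and for $i\neq j$,*
$$\mathbb E\,e^{k_1+\dots+k_m}\le2^l,\qquad\mathbb E\,e^{k_j}\le2^{l_j},\qquad\mathbb E\,q_j^2\le2n,\qquad\mathbb E\langle a_i,a_j\rangle^2\le2l\ln2.$$

*Proof.* The first expectation counts the rectangles, of which there are at most $2^l$.

The second equals $\sum_A\prod_{i\ne j}\gamma(A_i)$. This is the expected number of rectangles compatible with the observations of all parties but $\mathcal P_j$. Once those observations are fixed, the protocol branches only at the bits of $\mathcal P_j$, so this number is at most $2^{l_j}$.

The third bound holds because $q_j=\mathbb E[|X_j|^2-n\mid\Pi]$ and $|X_j|^2$ has variance $2n$.

For the last, note that under $\mathrm Q$ the observations remain independent given $\Pi$. Therefore
$$\mathbb E\langle a_i,a_j\rangle=\mathbb E\langle X_i,X_j\rangle=0.$$
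Let $\mathrm P^r$ be the source in which coordinates $i$ and $j$ have correlation $r$ and all other correlations vanish. Averaging (5) for this source gives
$$D(\mathrm Q_\Pi\|\mathrm P^r_\Pi)\le\frac{r^2}{1-r^2}\,l\ln2.$$
The Hermite expansion gives $\mathrm P^r(A)=\mathrm Q(A)\big(1+r\langle a_i,a_j\rangle+O(r^2)\big)$ for each of the finitely many rectangles. The divergence is thus $\frac{r^2}2\mathbb E\langle a_i,a_j\rangle^2+o(r^2)$. Let $r\to0$. ∎

The last estimate also follows from the Fisher information bound of [2].

Now consider an $(l,\delta,\varepsilon)$-test. By Lemma 10 and Markov's inequality, there is a constant $b=b(\varepsilon,\Sigma)$ such that the event $\mathcal G$ defined by
$$\sum_jk_j\le l\ln2+b,\qquad|S|\le b\sqrt l,$$
$$k_j\le l_j\ln2+b\quad\text{and}\quad|q_j|\le b\sqrt n\quad\text{for all }j$$
has $\mathrm Q$-probability at least $(1+\varepsilon)/2$. Its intersection with the event that $\mathcal H_1$ is declared has $\mathrm Q$-probability at least $(1-\varepsilon)/2$. Changing measure on this intersection gives
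$$\ln\frac1\delta\le\ln\frac2{1-\varepsilon}+\sup_{\mathcal G}\ln\frac{\mathrm Q(A)}{\mathrm P(A)}.\tag{6}$$
With (5), this shows that $\log\frac1\delta\le\bar\kappa l+O(\sqrt l+1)$, which proves the first claim.

For the second claim, let $l_j=nR_j+o(n)$ and take $\Gamma=\Sigma_R$ in (4). On $\mathcal G$, the terms $S$ and $q_j$ are $o(n)$, and (3) gives $\theta_{ij}\ge ns_is_j-o(n)$. By (2), sign-consistency of $\Sigma_R$ means that $J_{ij}\Gamma_{ij}\le0$. Therefore
$$\sum_{i<j}J_{ij}\Gamma_{ij}\theta_{ij}\le n\sum_{i<j}(\Gamma^{-1})_{ij}\Gamma_{ij}+o(n)=\frac n2\left(m-\operatorname{tr}\Gamma^{-1}\right)+o(n).$$
Since $\sum_j\kappa_j=\operatorname{tr}J-m$, the right side of (4) is at most $n(L(\Sigma)-L(\Sigma_R))+o(n)$ on $\mathcal G$. Now apply (6). ∎

### C. Proof of Theorem 5

*Part 1.* We exchange the hypotheses by shifting the correlations with shared randomness, a device used for two parties in [2]. Let $\lambda=1-\eta$ and $\Gamma=I-(\Sigma-I)/\lambda$. This is a correlation matrix with $\|\Gamma^{-1}\|\le\lambda/(1-2\eta)$.

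Let $Z$ be shared randomness with i.i.d. $N(0,\Sigma-\lambda I)$ samples. From observations $Y_j$, the parties can form $X_j=Z_j+\sqrt\lambda\,Y_j$. If $Y$ has correlation matrix $I$, then $X$ has correlation matrix $\Sigma$. If $Y$ has $\Gamma$, then $X$ has $I$. So an $(l,\delta,\varepsilon)$-test for $\Sigma$ yields an $(l,\varepsilon,\delta)$-test for $\Gamma$.

With $e_j$ the $j$th basis vector, Cauchy–Schwarz gives
$$\bar\kappa_j(\Gamma)\le|(\Gamma-I)e_j|\,|(\Gamma^{-1}-I)e_j|\le\|\Gamma^{-1}\|\,|(\Gamma-I)e_j|^2\le\frac{\beta}{(1-\eta)(1-2\eta)}.$$
Apply Theorem 4 to $\Gamma$.

*Part 2.* Fix $U$ and work under $\mathrm P$. Write $X_j=\sqrt\rho\,Z+\sqrt{1-\rho}\,N_j$, with independent standard Gaussian vectors $Z,N_1,\dots,N_m$. Put
$$H=H(\Pi),\qquad V=I(\Pi;Z),\qquad\alpha_j=I(\Pi;X_j\mid Z).$$
The $X_j$ are independent given $Z$, so $\sum_j\alpha_j\le H-V$.

We first show that $V\le\rho H$. Let $b_j=\mathbb E[N_j\mid\Pi,Z]$. The $N_j$ are independent given $(\Pi,Z)$, so $\mathbb E\langle b_i,b_j\rangle=0$ for $i\ne j$. A law with mean $b_j$ has divergence at least $|b_j|^2/2$ from $\gamma$, so $\mathbb E|b_j|^2\le2\alpha_j$. Direct differentiation gives
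$$\nabla_z\ln\mathrm P(\Pi\mid Z=z)=\sqrt{\frac\rho{1-\rho}}\sum_jb_j.$$
Apply the Gaussian logarithmic Sobolev inequality [19], namely $D(\mu\|\gamma)\le\frac12\mathbb E_\mu|\nabla\ln\frac{d\mu}{d\gamma}|^2$, to the law of $Z$ given $\Pi$. We get $V\le\frac\rho{1-\rho}(H-V)$, that is, $V\le\rho H$.

Next we use the symmetric strong data processing inequality [2, eq. (19) and Theorem 5]. It states that every two-party interactive transcript on Gaussian vectors $X,Y$ with coordinatewise correlation $r$ satisfies
$$I(X;Y)-I(X;Y\mid\Pi)\le r^2I(\Pi;X,Y).$$
It applies to $(X_j,Z)$, because a holder of $Z$ can privately simulate all the other parties. This gives $I(\Pi;X_j)-\alpha_j\le\rho(V+\alpha_j)$.

Given $\Pi$, the vector $X_j$ lies in $A_j$, so $\mathbb E\,k_j\le I(\Pi;X_j)$. Combining these bounds,
$$D(\mathrm P_\Pi\|\mathrm Q_\Pi)=\sum_j\mathbb E\,k_j-H\le\rho H+\big((m-1)\rho-1\big)V\le(m-1)\rho^2H.$$
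Finally, use $H\le l\ln2$ and average over $U$. By data processing to the decision, the averaged divergence is at least $(1-\delta)\ln\frac1\varepsilon-\ln2$. ∎

## V. Concluding remarks

For sign-consistent sources and small $\delta$, one pointer followed by a vote is optimal to leading order. For other sources, the leading constant lies between $1/\bar\kappa$ and $1/\kappa$. Proposition 8 shows that it can be near the lower end, and we do not know its value in general.

For small $\varepsilon$, we have shown that $1/\beta$ is the right constant only in the limit of weak dependence, and for sufficiently many equally correlated parties as $\delta\to0$. Whether it is right for every attractive source remains open, as does the joint dependence on the two errors.

As in [1], Theorem 1 extends through the central limit theorem to any source with correlation matrix $\Sigma$, including binary ones. Our converses use the Gaussian structure. A version of Theorem 3 for ferromagnetic Ising sources would be the natural next step.

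## References

[1] K. R. Sahasranand and H. Tyagi, "Extra samples can reduce the communication for independence testing," in *Proc. IEEE ISIT*, 2018.

[2] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Communication complexity of estimating correlations," in *Proc. ACM STOC*, 2019. Numbering follows arXiv:1901.09100.

[3] K. R. Sahasranand and H. Tyagi, "Communication complexity of distributed high dimensional correlation testing," *IEEE Trans. Inf. Theory*, vol. 67, no. 9, pp. 6082–6095, 2021.

[4] U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, "Error exponents in distributed hypothesis testing of correlations," in *Proc. IEEE ISIT*, 2019, pp. 2674–2678.

[5] Y. Kochman and L. Wang, "On the communication exponent of distributed testing for Gaussian correlations," in *Proc. IEEE ITW*, 2020.

[6] H. Wu and S. Watanabe, "Distributed hypothesis testing against dependence," arXiv:2608.24403, 2026.

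[7] T. S. Han, "Hypothesis testing with multiterminal data compression," *IEEE Trans. Inf. Theory*, vol. 33, no. 6, pp. 759–772, 1987.

[8] W. Zhao and L. Lai, "Distributed testing against independence with multiple terminals," in *Proc. Allerton Conference*, 2014, pp. 1246–1251.

[9] M. Wigger and R. Timo, "Testing against independence with multiple decision centers," in *Proc. SPCOM*, 2016.

[10] W.-K. Chen, N. Dafnis, and G. Paouris, "Improved Hölder and reverse Hölder inequalities for Gaussian random vectors," *Adv. Math.*, vol. 280, pp. 643–689, 2015.

[11] S. Nakamura and H. Tsuji, "The functional volume product under heat flow," arXiv:2401.00427, 2024.

[12] M. Fathi, "A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure," *Electron. Commun. Probab.*, vol. 23, 2018.

[13] S. Nakamura and H. Tsuji, "A generalized Legendre duality and Gaussian saturation," arXiv:2409.13611, 2024.

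[14] U. Hadar and O. Shayevitz, "Distributed estimation of Gaussian correlations," *IEEE Trans. Inf. Theory*, vol. 65, no. 9, 2019.

[15] F. Barthe, "On a reverse form of the Brascamp–Lieb inequality," *Invent. Math.*, vol. 134, pp. 335–361, 1998.

[16] D. Cordero-Erausquin, "Some applications of mass transport to Gaussian-type inequalities," *Arch. Ration. Mech. Anal.*, vol. 161, pp. 257–269, 2002.

[17] Y. Brenier, "Polar factorization and monotone rearrangement of vector-valued functions," *Comm. Pure Appl. Math.*, vol. 44, pp. 375–417, 1991.

[18] R. J. McCann, "A convexity principle for interacting gases," *Adv. Math.*, vol. 128, pp. 153–179, 1997.

[19] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, vol. 97, no. 4, pp. 1061–1083, 1975.
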